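# Worst case optimality of the iteratively regularized Landweber iteration in Lebesgue spaces under a one-point nonlinearity condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonlinear equations on $L^r$, $1<r<\infty$, under the variational inequality and the nonlinearity condition for which Kaltenbacher proved convergence rates of the iteratively regularized Landweber iteration. For data spaces of dimension at least two, no method improves the worst case order of her number of steps, even if it is randomized and receives all derivatives of the forward operator in each step. For data in $L^s$ we also find the critical nonlinearity constant, provided that $r=2$ or the degree of nonlinearity is $(1,0)$. Below this constant, and under her coupling of the exponents, the iteration with suitable parameters is order optimal. Above it, if the admitted bound on the derivative is large enough, no method with a bounded number of evaluations improves on the initial guess in the worst case. For degree $(1,0)$ the constant is $1/\sqrt2$ for $L^2$ data and $1/3$ for $L^1$ and $L^\infty$ data.

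**Keywords:** regularization, nonlinear inverse problems, Banach space, Landweber iteration, lower bounds

Lebesgue spaces other than $L^2$ occur on both sides of inverse problems. When a potential in an elliptic equation is identified, for instance, a small exponent in the parameter space favours sparse reconstructions, while the data spaces $L^1$ and $L^\infty$ suit impulsive and uniformly bounded noise, cf. [14]. We therefore deal with equations

$$F(x)=y,\qquad \|y-y^\delta\|\le\delta, \tag{1}$$

where $F$ acts between real Banach spaces $X$ and $Y$, and $y^\delta$ are the available data.

The iteratively regularized Landweber iteration for (1) goes back to Scherzer [13], and Kaltenbacher [8] proved its convergence rates in Banach space. Her nonlinearity condition, which is modelled on [4], is very weak: it compares $F'(x)$ with the derivative at the solution $x^\dagger$ only in the direction $x-x^\dagger$. Her result needs a number of steps that grows like a power of $1/\delta$, and it needs small constants. Both look open to improvement. For linear equations in Hilbert space, the square root of the Landweber count suffices [3]. Gauss–Newton methods need only $O(\log(1/\delta))$ linearizations if the change of $F'$ is controlled in all directions [7, 9]. Control of this kind is also assumed in the rates for the undamped iteration in [6].

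Lower bounds on the number of evaluations are known for linear equations accessed through operator-vector products [11], for convex minimization [12], also under a one-point growth condition [2], for fixed point problems with higher derivatives [5], and for Gauss–Newton type methods on smooth systems [15]. These results do not concern the problem class of [8]. In particular, linear examples cannot bound the number of Jacobians, since one Jacobian reveals the whole problem.

Our aim is to determine how far the result of [8] can be improved, by any method, when $X=L^r$. Theorem 1 shows that the worst case order of the number of steps cannot be improved if $\dim Y\ge2$. Theorem 2 limits the admissible nonlinearity for $Y=L^s$. Theorem 3 shows that the iteration reaches this limit if $r=2$ or the degree of nonlinearity is $(1,0)$. From earlier work we take the technique of resisting oracles [12] and the idea of revealing one coordinate per evaluation, see [1] and its use in [5, 15]. The chain that does this here is a smoothed form of the play operator from the theory of hysteresis [10].

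We first fix the notation. The space $X$ is smooth, $J$ is the derivative of $\frac1q\|\cdot\|^q$, $q^*=\frac q{q-1}$, and

$$D(\tilde x,x)=\tfrac1q\|\tilde x\|^q-\tfrac1q\|x\|^q-\langle Jx,\tilde x-x\rangle
=\tfrac1q\|\tilde x\|^q+\tfrac1{q^*}\|x\|^q-\langle Jx,\tilde x\rangle$$

is the Bregman distance. We assume $q$-convexity with $q\ge2$,

$$D(\tilde x,x)\ge c_X\|\tilde x-x\|^q. \tag{2}$$

Since $D(\tilde x,x)+D(x,\tilde x)=\langle J\tilde x-Jx,\tilde x-x\rangle$, this implies

$$D(\tilde x,x)\le C\|J\tilde x-Jx\|^{q^*}. \tag{3}$$

Lebesgue spaces are taken over $(0,1)$. For $X=L^r$ we always have $1<r<\infty$ and $q=\max\{r,2\}$, so that (2) holds, cf. [14]. Generic positive constants $c,C$ do not depend on $\delta$ or on the number of steps.

After a shift, the initial guess is $x_0^\delta=0$ and the iteration reads

$$Jx^\delta_{n+1}=(1-\alpha_n)Jx_n^\delta-\mu_nF'(x_n^\delta)^*j_p(F(x_n^\delta)-y^\delta), \tag{4}$$

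where $p>1$ and $j_p$ is a selection of the subdifferential of $\frac1p\|\cdot\|_Y^p$.

Fix $\nu\in(0,1]$, constants $\beta,K,M,\rho>0$, and a degree of nonlinearity $(c_1,c_2)\ne(0,0)$ with $c_1\in[0,1]$, $c_2\ge0$. Put

$$\kappa=\frac{2\nu}{\nu+1},\qquad m=c_1+2c_2,\qquad A=F'(x^\dagger),\qquad \mathcal B=\{x: D(x^\dagger,x)\le\rho^2\}.$$

Let $\mathcal P$ be the class of pairs $(F,x^\dagger)$ such that $F:X\to Y$ is continuously differentiable, $0\in\mathcal B$, $\|F'\|\le M$ on $\mathcal B$, and, for $x^\dagger+v\in\mathcal B$,

$$|\langle Jx^\dagger,v\rangle|\le\beta\,D(x^\dagger,x^\dagger+v)^{\frac{1-\nu}2}\|Av\|^\nu, \tag{5}$$

$$\|(F'(x^\dagger+v)-A)v\|\le K\|Av\|^{c_1}D(x^\dagger,x^\dagger+v)^{c_2}. \tag{6}$$

These are conditions (11) and (13) of [8]. Under the coupling

$$c_1+\kappa c_2\ge1 \tag{7}$$

and smallness assumptions, Theorem 1 of [8], with $p=q$ and $\alpha_n$ a suitable multiple of $1/(n+n_0)$, gives

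$$D(x^\dagger,x_n^0)=O\big(n^{-\frac\kappa{q-\kappa}}\big),\qquad D(x^\dagger,x^\delta_{n_*})=O(\delta^\kappa)\ \text{ with }\ n_*=O(\delta^{\kappa-q}). \tag{8}$$

We compare (4) with a very large family of competitors. A *method with $N$ evaluations* knows the parameters of $\mathcal P$, $\delta$, $y^\delta$ and a random seed. It successively chooses points $x_1,\dots,x_N\in X$ and returns $x_{N+1}\in X$. After choosing $x_k$ it learns the germ of $F$ at $x_k$, which includes $F(x_k)$, the whole operator $F'(x_k)$, and all higher derivatives that exist. We only require that, for each $F\in C^1(X,Y)$, the points $x_k$ are defined and measurable in the seed. The best worst case error is

$$e(N,\delta)=\inf_{\text{methods}}\ \sup\big\{\mathbb E\,D(x^\dagger,x_{N+1}) : (F,x^\dagger)\in\mathcal P,\ \|F(x^\dagger)-y^\delta\|\le\delta\big\}.$$

It is nonincreasing in $N$ and nondecreasing in $\delta$. Returning the initial guess shows that $e(N,\delta)\le\rho^2$.

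Two lemmas prepare the first lower bound. For $x^\dagger\neq0$ we write $\ell(v)=\langle Jx^\dagger,v\rangle/\|x^\dagger\|^q$.

**Lemma 1.** *Let $X=L^r$, $x^\dagger\ne0$ and $d=D(x^\dagger,0)=\|x^\dagger\|^q/q$. There is $\gamma\in(0,1]$, depending only on $r$ and equal to $1$ for $r=2$, such that*

$$D(x^\dagger,x^\dagger+v)\ge\gamma d\,\ell(v)^2\quad\text{for all } v\in X. \tag{9}$$

*Moreover, (5) holds on all of $X$ if*

$$\|Av\|\ge B(d)|\ell(v)|\ \text{ for all } v,\qquad B(d):=(q/\beta)^{\frac1\nu}\gamma^{\frac{\nu-1}{2\nu}}d^{\frac1\kappa}. \tag{10}$$

*Proof.* For $q=2$, (9) follows from (2) and $\|v\|\ge\|x^\dagger\||\ell(v)|$, with $c_X=\frac12$ if $r=2$. For $q=r>2$, the function $\frac1q+\frac1{q^*}|t|^q-|t|^{q-2}t$ is positive for $t\neq1$, has second derivative $q-1$ at $t=1$, and grows like $|t|^q$. Hence it dominates $c(t-1)^2$. Homogeneity and the Cauchy–Schwarz inequality give

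$$D(x^\dagger,x^\dagger+v)\ge c\int|x^\dagger|^{q-2}v^2\ge c\|x^\dagger\|^q\ell(v)^2 .$$

By (9) and (10), the right hand side of (5) is at least $\beta(\gamma d)^{\frac{1-\nu}2}B(d)^\nu|\ell(v)|=qd|\ell(v)|$, which is the left hand side. ∎

The next lemma provides a map that is close to the identity, both in value and in its radial derivative, but is locally independent of most variables at certain points. Here $\mathbb R^n$ carries the maximum norm.

**Lemma 2.** *Let $n\ge2$, $0<\varepsilon\le\frac15$ and $\tau=\varepsilon/(8n)$. There is a smooth map $G:\mathbb R^n\to\mathbb R^n$ such that, for all $t$,*

$$|G(t)-t|\le\varepsilon,\quad |G'(t)t-t|\le\varepsilon,\quad \|G'(t)\|\le1,\quad\|G''(t)\|\le64n^2/\varepsilon. \tag{11}$$

*The component $G_k$ depends only on $t_1,\dots,t_k$, and*

$$|t_j+1|<\tau\ \text{ for all } j\ge k\quad\Longrightarrow\quad G_j(t)=G_k(t)\ \text{ for all } j\ge k. \tag{12}$$

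*Proof.* Choose smooth odd functions $\psi_j$ with $0\le\psi_j'\le1$ and $|\psi_j''|\le2/\tau$, such that $\psi_j'=1$ on $[0,3j\tau]$ and $\psi_j'=0$ on $[(3j+1)\tau,\infty)$. Define

$$G_1=t_1,\qquad G_j=t_j+\psi_j(\sigma_j),\qquad\sigma_j=G_{j-1}-t_j .$$

Then $|G_j-t_j|\le(3j+1)\tau\le\varepsilon/2$. The gradient of $G_j$ is a convex combination of the $j$th unit vector and the gradient of $G_{j-1}$, so $\|G'\|\le1$. Differentiating again gives $\|G_j''\|\le\|G_{j-1}''\|+8/\tau$, which proves the last bound in (11).

The quantities $E_j=G_j'(t)t-G_j(t)$ satisfy $E_1=0$ and

$$E_j=\psi_j'(\sigma_j)\big(E_{j-1}+\sigma_j-\psi_j(\sigma_j)\big)-\big(1-\psi_j'(\sigma_j)\big)\psi_j(\sigma_j).$$

Wherever $\psi_j'(\sigma)\ne0$ we have $|\sigma-\psi_j(\sigma)|\le\tau$. Induction gives $|E_j|\le(3j+1)\tau\le\varepsilon/2$, which completes (11).

Under the hypothesis of (12), each $j>k$ satisfies $|\sigma_j|\le(3j-2)\tau+2\tau=3j\tau$. Thus $\psi_j(\sigma_j)=\sigma_j$, that is, $G_j=G_{j-1}$. ∎

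**Theorem 1.** *Let $X=L^r$ and $\dim Y\ge2$. For every choice of the parameters of $\mathcal P$ there is $c>0$ such that*

$$e(N,\delta)\ge c\big(N^{-\frac\kappa{q-\kappa}}+\delta^\kappa\big)\qquad\text{for all } N\ge1,\ \delta\in[0,1]. \tag{13}$$

*This remains true for the subclass in which $F$ is $C^\infty$ and (5), (6) and $\|F'\|\le M$ hold on all of $X$.*

*Remark 1.* Thus all three exponents in (8) are optimal, however small $K>0$ is. In Hilbert space, any method that guarantees the error $O(\delta^\kappa)$ on $\mathcal P$ needs at least $c\,\delta^{-2/(\nu+1)}$ Jacobians. Neither momentum nor exactly solved Newton steps can reduce this order.

*Proof.* If $r<2$, let $g_1,g_2,\ldots\in X^*$ be the Rademacher functions. If $r\ge2$, let them be normalized indicator functions of disjoint intervals. In both cases $\|g_j\|=1$, the norm of $\sum t_jg_j$ is invariant under permutations of the coefficients, and

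$$\|t\|_{\ell^{q^*}}\le\Big\|\sum_j t_jg_j\Big\|\le C\|t\|_{\ell^{q^*}},\qquad\sum_j|\langle g_j,x\rangle|^q\le C^q\|x\|^q. \tag{14}$$

For $r<2$ the first part is Khintchine's inequality. The second part follows by duality.

Let $n=2N$ and $h=(c_*/n)^{1/(q-\kappa)}$ with a small constant $c_*\in(0,1)$, so that

$$nh^q=c_*h^\kappa. \tag{15}$$

We construct a problem for each choice of indices $i_1<\dots<i_n$. Put $\xi=\sum_jg_{i_j}$, and let $x^\dagger$ be the positive multiple of $J^{-1}\xi$ with $\langle\xi,x^\dagger\rangle=nh$. The numbers $\langle g_{i_j},x^\dagger\rangle/\|x^\dagger\|$ are the partial derivatives of the symmetric function $t\mapsto\|\sum t_jg_{i_j}\|$ at $(1,\dots,1)$. They are therefore equal, and $\langle g_{i_j},x^\dagger\rangle=h$. For $x=x^\dagger+v$ define $t=t(x)\in\mathbb R^n$ by

$$t_j=\langle g_{i_j},x\rangle/h-1=\langle g_{i_j},v\rangle/h .$$

Then $\ell(v)=\frac1n\sum_jt_j$. Also $\|x^\dagger\|=nh/\|\xi\|\le n^{1/q}h$, so $d=D(x^\dagger,0)\le c_*h^\kappa$. We fix $c_*$, independently of $n$, so small that $d\le\rho^2$ and $B(d)\le Mh/4$.

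By Auerbach's lemma there are unit vectors $y_1,y_2\in Y$ with $\|\sigma_1y_1+\sigma_2y_2\|\ge\max\{|\sigma_1|,|\sigma_2|\}$ for all real $\sigma_1,\sigma_2$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-\frac54,-\frac34]$ and to $0$ outside $[-\frac32,-\frac12]$, with $|\chi'|\le5$. With $G$ from Lemma 2, set

$$Lt=\Big(\frac1n\sum_jt_j\Big)y_1+t_ny_2,\qquad F(x)=\frac{Mh}4\,L\big(t+\chi(t_n)(G(t)-t)\big). \tag{16}$$

We have $F(x^\dagger)=0$ and $Av=\frac{Mh}4Lt$. Hence (10), and with it (5), holds. By (11) and $\|L\|\le2$,

$$\|F'(x)\|\le\tfrac M2(1+5\varepsilon)\le M,$$

$$\|(F'(x)-A)v\|=\tfrac{Mh}4\big\|L\big(\chi(t_n)(G'(t)t-t)+\chi'(t_n)t_n(G(t)-t)\big)\big\|\le5Mh\varepsilon. \tag{17}$$

The left hand side of (17) vanishes unless $|t_n|\ge\frac12$. In that case $\|Av\|\ge Mh/8$ and $D(x^\dagger,x)\ge c_X(h/2)^q$. So (6) holds on $X$ for a sufficiently small $\varepsilon$, which does not depend on the indices. Thus $(F,x^\dagger)\in\mathcal P$.

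Suppose that a point $x$ satisfies

$$|\langle g_{i_j},x\rangle|<\tau h\qquad\text{for } j=k,\dots,n. \tag{18}$$

Near this point $\chi(t_n)=1$, and (12) gives $F=\frac{Mh}4L(G_1,\dots,G_k,G_k,\dots,G_k)$. This expression involves only the indices $i_1,\dots,i_k$.

Now fix a method and give it the data $y^\delta=0$. We select the indices inductively, together with decreasing events $\Omega_k$, starting from the sure event $\Omega_0$. Suppose that $i_1,\dots,i_{k-1}$ are fixed and that, on $\Omega_{k-1}$, the run up to the choice of $x_k$ is the same for all continuations of this increasing sequence. This is true for $k=1$. By (14), $\langle g_i,x_k\rangle\to0$ as $i\to\infty$ for each seed. Hence we can choose $i_k>i_{k-1}$ such that

$$\Omega_k=\Omega_{k-1}\cap\Big\{\sup_{i\ge i_k}|\langle g_i,x_k\rangle|<\tau h\Big\}\quad\text{satisfies}\quad\mathbb P(\Omega_{k-1}\setminus\Omega_k)\le\frac1{2n}.$$

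On $\Omega_k$, the point $x_k$ satisfies (18) for every continuation. So the germ at $x_k$ does not depend on the continuation, and the induction proceeds. We do this for $k=1,\dots,N+1$ and then complete the increasing sequence arbitrarily.

The event $\Omega_{N+1}$ has probability at least $\frac12$. On it, $|\langle g_{i_j},x_{N+1}-x^\dagger\rangle|\ge h/2$ for $N<j\le2N$. By (2), (14) and (15),

$$D(x^\dagger,x_{N+1})\ge cNh^q\ge c'N^{-\frac\kappa{q-\kappa}}\qquad\text{on }\Omega_{N+1}. \tag{19}$$

The term $\delta^\kappa$ comes from the usual two-point argument. For $\delta>0$ choose $d$ with $B(d)=\delta$, and put $R=(qd)^{1/q}$, $F(x)=\frac\delta R\langle g_1,x\rangle y_1$ and $x^\dagger_\pm=\pm RJ^{-1}g_1$. For small $\delta$ we have $d\le\rho^2$ and $\delta/R\le M$, so both problems lie in $\mathcal P$ by Lemma 1. Both admit $y^\delta=0$, and $D(x^\dagger_+,x)+D(x^\dagger_-,x)\ge2d$ for every $x$. Thus $e(N,\delta)\ge d=c\delta^\kappa$. Monotonicity in $\delta$ extends this to $\delta\le1$ with a smaller constant. ∎

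*Remark 2.* For degree $(1,0)$ and $q>2\kappa$, a polynomial lower bound persists even if a positive Lipschitz constant for $F'$ is prescribed. In this case $\varepsilon=\min\{\frac15,\frac K{40}\}$ is admissible in (17), and $\|F''\|\le CMn^2/h$ by (11). Replace $M$ in (16) by a small multiple of $h/n^2$, and replace (15) by $nh^q=c_*(h/n)^{2\kappa}$. The same proof then gives the lower bound $cN^{-2\kappa(q+1)/(q-2\kappa)}$.

The problem in Theorem 1 depends on $N$. With an arbitrarily small loss, a single problem suffices in the following situation.

**Corollary 1.** *Let $X=L^r$ with $r\ge2$, let $Y=L^s$ with $1\le s\le\infty$, and let $0<\zeta_N\to0$. Consider a method that produces an infinite sequence $x_1,x_2,\dots$ from exact data, using only the values $F(x_k)$ and the operators $F'(x_k)$. Then there is $(F,x^\dagger)\in\mathcal P$, with $A$ compact and of infinite rank, such that with probability at least $\frac12$,*

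$$D(x^\dagger,x_{N+1})\ge\zeta_NN^{-\frac\kappa{q-\kappa}}\quad\text{for infinitely many }N.$$

*Proof.* For $l\ge1$, construct $(F_l,x_l^\dagger)$ as in (16), with $n_l=2N_l$ and with $\beta,K,M,\rho^2$ multiplied by $2^{-l}$. The constant $c'_l$ in (19) does not depend on $N_l$, so we can take $N_l$ increasing with $\zeta_{N_l}\le c_l'$. Draw the indices of different blocks from disjoint infinite subsets of $\mathbb N$. Choose the vectors $y_1,y_2$ of different blocks with disjoint supports. Put $x^\dagger=\sum x_l^\dagger$ and $F=\sum F_l$.

Since $F_l(x^\dagger)=0$ and $\|F_l'\|\le2^{-l}M$, the map $F$ is $C^1$, and $A=\sum A_l$ is compact and of infinite rank. Let $v_l$ be the restriction of $v$ to the support of $x_l^\dagger$. As $q=r$, the map $J$ acts pointwise and $D$ is the integral of a nonnegative function. Therefore

$$\langle Jx^\dagger,v\rangle=\sum_l\langle Jx_l^\dagger,v_l\rangle,\qquad D(x_l^\dagger,x_l^\dagger+v_l)\le D(x^\dagger,x^\dagger+v),\qquad\|A_lv_l\|\le\|Av\|.$$

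Also $F_l(x^\dagger+v)=F_l(x_l^\dagger+v_l)$. Summation over $l$ shows that $(F,x^\dagger)\in\mathcal P$.

At stage $k$ of the induction, select the $k$th index of every block with $n_l\ge k$, discarding probability at most $2^{-l-1}/n_l$ for block $l$. On the remaining event, $F(x_k)$ and $F'(x_k)$ depend only on indices already selected. In total we discard probability at most $\frac12$, and on the rest (19) holds for every block. ∎

We now turn to the size of the nonlinearity. At error level $d$ it is measured by

$$\mathcal K(d)=K\,(\beta/2)^{\frac{1-c_1}\nu}\,d^{\frac{c_1+\kappa c_2-1}\kappa}. \tag{20}$$

Condition (7) says precisely that $\mathcal K(d)$ stays bounded as $d\to0$. For degree $(1,0)$ we have $\mathcal K\equiv K$. The critical value for data in $L^s$, $1\le s\le\infty$, will be

$$\Lambda_s(m)=\inf_U\frac{\max\{m\|U-1\|_s,\ |\mathbb EU|\}}{\|U\|_s}, \tag{21}$$

where $U$ runs over the nonzero random variables with finitely many values.

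*Remark 3.* For every $m>0$,

$$\Lambda_s(m)\ge\Lambda_1(m)=\Lambda_\infty(m)=\frac m{m+2},\qquad\Lambda_2(m)=\frac m{\sqrt{m^2+1}}. \tag{22}$$

The lower bounds follow from $\|U\|_s\le|\mathbb EU|+2\|U-1\|_s$ and $\|U\|_2^2\le(\mathbb EU)^2+\|U-1\|_2^2$. For $s=2$, equality holds when $U=1\pm1/m$ with equal probabilities. For the other two cases put $t=1/(m+1)$. If $s=1$, take $U=1-t/\varepsilon$ with probability $\varepsilon$ and $U=1$ otherwise. If $s=\infty$, take $U=1+t$ with probability $\varepsilon$ and $U=1-t$ otherwise. Then let $\varepsilon\to0$.

**Theorem 2.** *Let $X=L^r$ and $Y=L^s$, $1\le s\le\infty$. There is $\Gamma=\Gamma(r,\nu,c_1,c_2)\ge1$, with $\Gamma=1$ if $r=2$ or $(c_1,c_2)=(1,0)$, for which the following holds. If*

$$\mathcal K(d)>\Gamma\Lambda_s(m)\quad\text{for some } d\in(0,\rho^2],$$

*then there is $M_0$ such that $e(N,\delta)\ge d$ for all $M\ge M_0$, $N\ge1$ and $\delta\ge0$.*

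*Proof.* The separable space $L^1$ embeds isometrically into $L^\infty$, so by (22) we may assume $s<\infty$. Put

$$\tilde K=KB(d)^{c_1-1}(\gamma d)^{c_2},\qquad\Gamma=\frac{\mathcal K(d)}{\tilde K}=(q/2)^{\frac{1-c_1}\nu}\gamma^{-\frac{(1-c_1)(1-\nu)}{2\nu}-c_2}.$$

Then $\tilde K>\Lambda_s(m)$, so there is $U$ as in (21) with $m\|U-1\|_s<\tilde K\|U\|_s$ and $|\mathbb EU|<\tilde K\|U\|_s$.

We choose smooth functions $\varphi,\psi$ on $\mathbb R$ with compactly supported derivatives such that $\varphi(t)=1$ and $\psi(t)=t$ near $0$, both vanish near $1$, and

$$|\varphi'(t)|\,\|U-1\|_s+|\psi'(t)|\,|\mathbb EU|\le\tilde K\|U\|_s|1-t|^{m-1}\qquad(t\ne1). \tag{23}$$

To do so, note that $\int_0^1(1-t)^{m-1}dt=1/m$. The first strict inequality therefore lets us take $-\varphi'$ to be a smooth probability density, compactly supported in $(0,1)$, for which the first term obeys the bound. The second lets us take $\psi$ with $|\psi'|\le1$ and support in a small neighbourhood of $0$ that is disjoint from the support of $\varphi'$.

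Let $U_1,U_2,\ldots\in L^s$ be independent copies of $U$, and let $Z_j=U_j-\mathbb EU$. Denote the Rademacher functions by $r_j$, and put

$$R=(qd)^{1/q},\qquad t_j=t_j(x)=\langle r_j,x\rangle/R,\qquad\sigma=B(d)/\|U\|_s .$$

By the Marcinkiewicz–Zygmund inequality and the dual form of Khintchine's inequality,

$$\Big\|\sum_jt_jZ_j\Big\|_s\le C\Big(\sum_jt_j^2\Big)^{1/2}\le C'\|x\|/R .$$

For $i\ge1$ define $x_i^\dagger=Rr_i$ and

$$F_i(x)=\sigma\Big((1-t_i)U_i-\sum_{j\ne i}t_jZ_j+\varphi(t_i)(1-U_i)+\psi(t_i)\,\mathbb EU\Big). \tag{24}$$

These maps are smooth, and $\|F_i'\|\le M_0$ on $X$ with $M_0$ independent of $i$. Moreover $F_i(x_i^\dagger)=0$ and $D(x_i^\dagger,0)=d$.

Let $x=x_i^\dagger+v$ and $A=F_i'(x_i^\dagger)$. Since $Jx_i^\dagger=R^{q-1}r_i$, we have $\ell(v)=t_i-1$. Further,

$$\|Av\|=\sigma\Big\|(1-t_i)U_i-\sum_{j\neq i}t_jZ_j\Big\|_s\ge B(d)|1-t_i|, \tag{25}$$

because conditional expectation with respect to $U_i$ is a contraction. Lemma 1 gives (5). From (23), (25) and (9) we obtain

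$$\|(F_i'(x)-A)v\|\le\tilde KB(d)|1-t_i|^m\le K\|Av\|^{c_1}D(x_i^\dagger,x)^{c_2}.$$

So $(F_i,x_i^\dagger)\in\mathcal P$ whenever $M\ge M_0$.

There is $\varepsilon_0>0$, independent of $i$, such that on the open set $\{|t_i|<\varepsilon_0\}$ the map $F_i$ coincides with

$$F_0(x)=\sigma\Big(1-\sum_jt_jZ_j\Big).$$

Run a given method on $F_0$ with $y^\delta=0$, and fix the seed. Each of the finitely many points $x_k$ satisfies $t_i(x_k)\to0$ as $i\to\infty$. Hence, for all large $i$, the run on $F_i$ is identical. Its output satisfies

$$D(x_i^\dagger,x_{N+1})\ge d-R\langle Jx_{N+1},r_i\rangle\to d .$$

By Fatou's lemma, the lower limit of the expected errors on the problems $(F_i,x_i^\dagger)$ is at least $d$. ∎

*Remark 4.* The obstruction can be purely computational. Let $r=2$, $(c_1,c_2)=(1,0)$ and $\Lambda_s(1)<K<1$. The problems (24) satisfy (5) and (6) on all of $X$. If $x=x^\dagger+v$ has $\|x\|\le\|x^\dagger\|$ and $\|F(x)-y^\delta\|\le\delta$, then $\frac12\|v\|^2\le-\langle x^\dagger,v\rangle$ and $(1-K)\|Av\|\le2\delta$. Now (5) gives $D(x^\dagger,x)\le C\delta^\kappa$. So global minimization of the norm under the discrepancy constraint has the optimal rate on these problems, while no bounded number of evaluations improves their worst case error.

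To show that (4) reaches the constant (21), we need a sharp estimate for its descent term.

**Lemma 3.** *Let $m>0$, and assume one of the following:*

*(i) $Y$ is arbitrary, $p>1$ and $\lambda=\frac m{m+2}$;*

*(ii) $Y=L^s$, $1<s<\infty$, $p=s$ and $0<\lambda<\Lambda_s(m)$.*

*Then there is $c_0>0$ such that, for all $a,f,z\in Y$ and $\eta\ge0$,*

$$m\|f-a\|\le\eta,\quad\|z-a\|\le\eta\quad\Longrightarrow\quad\langle j_p(f),z\rangle\ge c_0\big(\|a\|^p-(\eta/\lambda)^p\big). \tag{26}$$

*Proof.* In case (i) put $\sigma=\frac{m+1}{m+2}$ and $E=\eta/\lambda$. Then $\|f-z\|\le\sigma E$ and $\|a\|\le\|f\|+(1-\sigma)E$. By convexity, $\|a\|^p\le\sigma^{1-p}\|f\|^p+(1-\sigma)E^p$. Together with Young's inequality this gives

$$p\langle j_p(f),z\rangle\ge\|f\|^p-\|f-z\|^p\ge\sigma^{p-1}(\|a\|^p-E^p).$$

In case (ii), by approximation it suffices to treat simple functions with $f$ nowhere zero. These correspond isometrically to vectors in finite dimensional $\ell^s$ spaces with all $f_i\ne0$. Let $S\subset\mathbb R^2$ be the set of pairs

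$$(P,Q)=\big(\langle j_s(f),z\rangle,\ \|a\|^s-(\eta/\lambda)^s\big)$$

that arise from such vectors, of any length, under the hypotheses of (26). Scaling, and concatenation with $\eta^s=\eta_1^s+\eta_2^s$, show that $S$ is a convex cone. It contains $(1,1)$, from $a=f=z$ and $\eta=0$. It also contains a point with $P<0$, from $z=-f$ and large $\eta$.

Suppose that $S$ contains a point with $P=0<Q$. Let $U$ take the value $a_i/f_i$ with probability $|f_i|^s/\|f\|^s$. Then

$$\|U\|_s=\frac{\|a\|}{\|f\|},\qquad m\|U-1\|_s\le\frac\eta{\|f\|},\qquad|\mathbb EU|=\frac{|\langle j_s(f),a-z\rangle|}{\|f\|^s}\le\frac\eta{\|f\|}.$$

Hence $\Lambda_s(m)\le\eta/\|a\|<\lambda$, a contradiction. Since multiples of $(1,1)$ may be added to points of $S$, it follows that $S$ also misses the open quadrant $\{P<0<Q\}$.

Separation yields $\sigma_1,\sigma_2\ge0$, not both zero, with $\sigma_1P\ge\sigma_2Q$ on $S$. The point $(1,1)$ forces $\sigma_1>0$, and the point with $P<0$ then forces $\sigma_2>0$. Take $c_0=\sigma_2/\sigma_1$. ∎

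**Theorem 3.** *Let $X$ be smooth and $q$-convex. If $X$ is a Hilbert space and $q=2$, put $(\theta,\tilde m)=(2,m)$. Otherwise assume $c_1>0$ and put $(\theta,\tilde m)=(1,c_1)$. Let $\Lambda=\Lambda_s(\tilde m)$ if $Y=L^s$, and $\Lambda=\tilde m/(\tilde m+2)$ for any other $Y$. Suppose that $0\le d_*<\rho^2$ and*

$$(2/\theta)^{\frac{1-c_1}\nu}\sup_{d_*<d\le\rho^2}\mathcal K(d)<\Lambda. \tag{27}$$

*Then $p$, $\alpha_n$, $\mu_n$ in (4) and a stopping index $n_*\le N$ can be chosen such that, for every problem in $\mathcal P$, the iterates up to $n_*$ lie in $\mathcal B$ and*

$$D(x^\dagger,x^\delta_{n_*})\le\max\big\{d_*,\ CN^{-\frac\kappa{q-\kappa}},\ C\delta^\kappa\big\}, \tag{28}$$

*with $C$ uniform over $\mathcal P$. All choices are a priori, except that $\mu_n$ uses the current residual norm when $p\neq q$.*

*Proof.* As in [8], we combine the three-point identity for $D$ with an induction. By (27) and (22), there are $p$ and $\lambda$ for which Lemma 3 applies with $\tilde m$, and $\omega\in(0,1)$, such that the left hand side of (27) is at most $\omega\lambda$. With constants $\varepsilon,\mu>0$ to be fixed below, define

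$$d_0=\rho^2,\qquad b_n=(\theta/\beta)^{1/\nu}d_n^{1/\kappa},\qquad d_{n+1}=d_n-\varepsilon\mu b_n^q .$$

Since $q/\kappa>1$, these numbers are positive if $\varepsilon\mu$ is small. Let $n_*$ be the first $n$ for which $n=N$, or $d_n\le d_*$, or $\tilde m\delta>\frac12(1-\omega)\lambda b_n$. We claim that $D_n:=D(x^\dagger,x_n^\delta)\le d_n$ for $n\le n_*$. This holds for $n=0$. Assume it for some $n<n_*$, and write

$$d=d_n,\quad b=b_n,\quad v=x_n^\delta-x^\dagger,\quad a=Av,\quad f=F(x_n^\delta)-y^\delta,\quad z=F'(x_n^\delta)v,\quad u=\|a\|/b .$$

By (20) and (27), $Kb^{c_1-1}d^{c_2}\le\omega\lambda$, so (6) gives $\|z-a\|\le\omega\lambda bu^{c_1}$. The function $t\mapsto D(x^\dagger,x^\dagger+tv)$ is nondecreasing on $[0,1]$ by convexity of $\|\cdot\|^q$, and it equals $t^2D_n$ in the Hilbert case. Integration of (6) along the segment therefore gives

$$\|f-a\|\le\delta+K\|a\|^{c_1}\int_0^1t^{c_1-1}D(x^\dagger,x^\dagger+tv)^{c_2}\,dt\le\delta+\omega\lambda bu^{c_1}/\tilde m .$$

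Thus Lemma 3 applies with $\eta=\lambda b\,(\omega u^{c_1}+\frac{1-\omega}2)$. Convexity and $u^{c_1p}\le c_1u^p+1-c_1$ show that

$$(\eta/(\lambda b))^p\le\omega(c_1u^p+1-c_1)+\tfrac{1-\omega}2 .$$

Consequently,

$$\langle j_p(f),z\rangle\ge c_3b^p(u^p-\vartheta),\qquad\|f\|\le C_1b(1+u), \tag{29}$$

where $c_3=c_0(1-\omega c_1)$, $\vartheta=1-\frac{1-\omega}{2(1-\omega c_1)}\in(0,1)$ and $C_1=1+\lambda/\tilde m$.

Fix $H\ge4C_1$ with $(H/(2C_1))^{p-\nu}\ge4p/\nu$, and choose

$$W=\max\{\|f\|/b,\,H\},\quad T=\frac p\nu c_3H^{q-p},\quad\mu_n=\mu(Wb)^{q-p},\quad\alpha_n=\frac{\mu Tb^q}{\theta d}. \tag{30}$$

For small $\mu$ we have $\theta\alpha_n\le1$ for all $n$. The three-point identity and (4) give

$$D_{n+1}=D_n-\alpha_n\langle Jx_n^\delta,v\rangle-\mu_n\langle j_p(f),z\rangle+D(x_n^\delta,x_{n+1}^\delta).$$

We have $\langle Jx_n^\delta-Jx^\dagger,v\rangle\ge\theta D_n$, and (5) gives $|\langle Jx^\dagger,v\rangle|\le\theta du^\nu$. Moreover $\|x_n^\delta\|$ is uniformly bounded by (2), and $b/d$ is bounded because $\kappa\le1$. Hence $\|Jx_{n+1}^\delta-Jx_n^\delta\|\le C\mu(Wb)^{q-1}$. Using (3), (29) and $D_n\le d$, we arrive at

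$$D_{n+1}\le d-\mu b^q\Phi+C_2\mu^{q^*}(Wb)^q,\qquad\Phi=c_3W^{q-p}(u^p-\vartheta)-T(u^\nu-1), \tag{31}$$

with $C_2$ independent of $\mu$.

If $W=H$, the inequality $u^\nu-1\le\frac\nu p(u^p-1)$ gives

$$\Phi\ge c_3(1-\vartheta)H^{-p}W^q .$$

If $W>H$, then (29) gives $u\ge W/(2C_1)\ge2$, so that $u^p-\vartheta\ge u^p/2$. By the choice of $H$,

$$W^{q-p}u^{p-\nu}\ge(2C_1)^{\nu-p}W^{q-\nu}\ge\frac{4p}\nu H^{q-p}.$$

Thus $Tu^\nu\le\frac14c_3W^{q-p}u^p$, and $\Phi\ge\frac14c_3(2C_1)^{-p}W^q$.

In both cases $\Phi\ge2\varepsilon W^q$ with a constant $\varepsilon>0$ independent of $\mu$. We fix this $\varepsilon$, and then take $\mu$ so small that the earlier requirements and $C_2\mu^{q^*-1}\le\varepsilon$ hold. Since $W\ge1$, (31) yields $D_{n+1}\le d-\varepsilon\mu b^q=d_{n+1}$, which proves the claim.

Finally, put $\sigma=q/\kappa-1$. The recursion has the form $d_{n+1}=d_n(1-cd_n^\sigma)$, so $d_{n+1}^{-\sigma}\ge d_n^{-\sigma}+\sigma c$ and $d_n\le Cn^{-\kappa/(q-\kappa)}$. Each of the three stopping criteria now bounds $d_{n_*}$ by one of the terms in (28). ∎

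Theorems 1–3, the monotonicity of $\mathcal K$ and the bound $e(N,\delta)\le\rho^2$ immediately give the following classification.

**Corollary 2.** *Let $X=L^r$ and $Y=L^s$, $1\le s\le\infty$. Assume $r=2$ or $(c_1,c_2)=(1,0)$.*

*(a) If (7) holds and $\mathcal K(\rho^2)<\Lambda_s(m)$, then for every $M>0$,*

$$e(N,\delta)\asymp N^{-\frac\kappa{q-\kappa}}+\delta^\kappa\qquad(N\ge1,\ 0\le\delta\le1),$$

*and the iteration (4) attains this order.*

*(b) If $\mathcal K(\rho^2)>\Lambda_s(m)$ and $M$ is sufficiently large, then $e(N,\delta)=\rho^2$ for all $N$ and $\delta$.*

*(c) If (7) fails, let $\bar d$ be the solution of $\mathcal K(\bar d)=\Lambda_s(m)$. Then*

$$\sup_{M>0}\ \lim_{N\to\infty}e(N,0)=\min\{\rho^2,\bar d\}>0 .$$

*Remark 5.* For degree $(1,0)$, the step size condition (18) in [8] contains the factor $1-3K$, which arises there from triangle inequalities and restricts the analysis to $K<\frac13$. By (22) and Corollary 2, no method can raise this constant for $L^1$ or $L^\infty$ data if it is to work for all $M$. For $L^2$ data the constant can be raised to $1/\sqrt2$ and no further. For $r=s=2$, $\nu=1$ and degree $(0,1)$, the critical value of $K\beta$ is $4/\sqrt5$. Theorem 2 also shows that the coupling (7) is necessary for uniform convergence for all $M$, in every $L^r$ with data in $L^s$.

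We have not treated the borderline case $\mathcal K(\rho^2)=\Lambda_s(m)$ under (7). The exact constant also remains open for $r\ne2$ and degrees other than $(1,0)$.
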